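# Sharp Limits of Cross-Validated Stability via Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability of a rule algorithm such as SIRUS is defined with two independent samples, but it is measured with cross-validation folds, whose training sets overlap. We determine exactly how stable a rule can appear in this experiment. Take i.i.d. data, $K$ equal folds, and any algorithm that ignores the order of the data and is rerun with fresh randomness. A rule selected with probability $m\ge 1/2$ is selected in two given folds with probability at most $m^{K/(K-1)}$, and the case $m<1/2$ follows by complementation. For $K\ge3$, the only extremal decisions test whether the sample meets a fixed set. The corresponding sharp inequality also holds for any two samples that overlap by at least $98\%$. As consequences, we obtain the limiting edge-isoperimetric profile of Johnson graphs for every fixed set size, and a Poisson counterpart of Borell's theorem at these noise levels. For entire lists, we give a bound that is sharp when folds are compared with the full fit, and one that is sharp as $K\to\infty$ when they are compared with each other.

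## 1 Introduction

A list of rules supports a scientific conclusion only if another sample would produce a similar list. Bénard et al. (2021) built SIRUS around this requirement. They define stability as the overlap between lists fitted on independent samples, and their theorem concerns this quantity. A second sample is seldom available, so their experiments report the overlap between the folds of a 10-fold cross-validation. Two such training sets share eight ninths of their observations.

Overlap is known to inflate measured stability (Haury et al., 2011). Sun and Melikechi (2026) bound stability across independent samples, for selectors with prescribed error rates and for bagged selectors. To compare the two metrics for an arbitrary algorithm, the standard tool is the variance decomposition of Hoeffding (1948) and Efron and Stein (1981). It shows that instability across independent samples is at most $K-1$ times instability across $K$ folds. For $K\ge3$, no single rule attains this bound, except in trivial cases.

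The exact answer is an isoperimetric inequality. For Gaussian vectors, half-spaces are the events most stable under partial resampling (Borell, 1985), and this extends asymptotically to functions with small influences (Mossel et al., 2010). A learning algorithm, however, may react strongly to one rare observation, and the Gaussian bound then fails.

Treating each fold as one point leads to the continuous form of the Kleitman–West problem, which asks for the families of $r$-sets with the smallest edge boundary in the Johnson graph. Ahlswede and Katona (1978) solved the case $r=2$, which corresponds to three folds. Harper (1991) studied the continuous relaxation by variational methods, Ahlswede and Cai (1999) refuted the natural exact conjecture for $r=3$, and Bey (2003) proved a general spectral-type bound. Das et al. (2016) obtained exact results for sparse families. The extremal sets below are the natural candidates in this line of work, and we do not claim them as new. We know of no complete earlier proof of their optimality for $r\ge3$, and our argument does not rely on these papers.

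This article proves that optimality for every number of folds and identifies the equality cases. We also treat all overlaps of at least $98\%$, and outputs with arbitrarily many values, which lie outside the Kleitman–West problem. The proof varies the law of the data, in the manner of Motzkin and Straus (1965). At a worst-case law, each observation either settles the decision alone or has a small influence on it. Small influences, in turn, force a large instability.

Section 2 defines the metrics, and Section 3 describes the extremal algorithms. The results are stated in Section 4, and Section 5 lists what remains open. Proofs are in the Supplementary Material.

## 2 Stability Metrics

An algorithm receives $n$ observations from a space $\Omega$ and returns a finite subset of a countable set $\Pi$ of rules. We use the following assumptions.

- **(A1)** The observations are i.i.d. with law $\mu$, and each run uses independent internal randomness.
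- **(A2)** The law of the output does not depend on the order of the observations.

SIRUS fits this framework, whether its threshold $p_0$ is fixed or tuned within the training set.

**Overlapping samples.** Consider two runs on samples of size $n$ that share $n-b$ observations, with $1\le b\le n$. Each sample also has $b$ private observations. Set $\varepsilon=b/n$. Cross-validation with $K$ folds of size $b$ corresponds to $n=(K-1)b$ and $\varepsilon=1/(K-1)$.

**One rule.** The probability of selecting a given rule, given the data, is a symmetric function $f:\Omega^n\to[0,1]$. Let $m=\mathbb Ef$, let $F$ and $F'$ indicate selection in the two runs, and set

$$B(f)=\tfrac12\,\mathbb P(F\ne F')=m-\mathbb E[FF'].$$

For independent samples, this quantity equals $m(1-m)$. Our bounds involve the function

$$\beta_\varepsilon(m)=M-M^{1+\varepsilon},\qquad M=\max(m,1-m).$$

**Lists.** Let $\hat{\mathscr P}$ and $\hat{\mathscr P}'$ be the two lists, and let $m_{\mathscr P}$ be the selection probability of the rule $\mathscr P$. Assuming $0<\sum m_{\mathscr P}<\infty$, define

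$$S_{\rm cv}=\frac{\mathbb E|\hat{\mathscr P}\cap\hat{\mathscr P}'|}{\mathbb E|\hat{\mathscr P}|},\qquad S_{\rm ind}=\frac{\sum m_{\mathscr P}^2}{\sum m_{\mathscr P}}.$$

When the list size is fixed, these are the expected Dice–Sørensen indices for overlapping and independent samples. Finally, let $d=\mathbb P(\hat{\mathscr P}\ne\hat{\mathscr P}')$, and let $R$ be the probability that two independent samples of size $n$ give the same list.

## 3 Examples

We take $\mu$ atomless in this section.

**Outlier rules.** For $m\ge1/2$, choose $A$ with $\mu(A)^n=m$, and select a rule when all observations lie in $A$. Both runs select it when $n+b$ points lie in $A$. Thus $\mathbb E[FF']=m^{1+\varepsilon}$ and $B=\beta_\varepsilon(m)$. For $m<1/2$, choose $\mu(A)^n=1-m$ and select the rule when some observation lies outside $A$. Again $B=\beta_\varepsilon(m)$.

For $K=10$, a selected outlier rule is selected again with the following probabilities.

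| In an independent sample | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| In another fold | 0.895 | 0.909 | 0.926 | 0.961 | 0.988 |

A list built from many rare outlier rules has $S_{\rm ind}\to0$ and $S_{\rm cv}\to8/9$. Seven of the eight stability values in the main SIRUS column of Bénard et al. (2021) are below $8/9$. This does not show that SIRUS is unstable. It shows that such values alone give no guarantee for independent samples.

**Censored maximum.** Map each observation to a uniform score in $[0,1]$, and partition $[0,1]$ into $[0,\theta]$ and short intervals. Return one rule, indexed by the cell that contains the largest score. This is a censored form of min-wise hashing (Broder, 1997). As the short intervals shrink, $R\to\theta^{2n}$, and $K$-fold cross-validation gives

$$d\to\frac2K\big(1-\theta^{Kb}\big).\tag{1}$$

Indeed, in the limit, the two fits differ exactly when the overall maximum exceeds $\theta$ and lies in one of their private folds.

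## 4 Theoretical Analysis

The main result states that no algorithm improves on the outlier rules. It requires one more assumption, which every cross-validation with equal folds satisfies.

- **(A3)** Either $b$ divides $n$, or $b\le n/50$.

**Theorem 1.** *Assume (A1)–(A3). For every symmetric measurable $f:\Omega^n\to[0,1]$ with mean $m$,*

$$B(f)\ge\beta_\varepsilon(m).$$

*If $b$ divides $n$ and $b<n$, equality holds if and only if $f$ or $1-f$ is almost everywhere the indicator of a set $A^n$ with $\mu(A)^n\ge1/2$.*

The variance bound is $B\ge\varepsilon m(1-m)$. At $m=1/2$, Theorem 1 improves it by a factor that tends to $2\log2$ as $\varepsilon\to0$. It applies to all rules at once.

**Corollary 1.** *Assume (A1)–(A3), and let $p_{\max}$ be the probability of the most likely list. Then*

$$S_{\rm cv}\le1-\frac{\sum\beta_\varepsilon(m_{\mathscr P})}{\sum m_{\mathscr P}},\qquad d\ge2\beta_\varepsilon\big(\max(p_{\max},\tfrac12)\big).$$

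*For atomless $\mu$, the first bound is attained for every family $(m_{\mathscr P})$, and the second for every $p_{\max}\ge1/2$.*

With ten folds, for example, a single list is guaranteed to have probability above $1/2$ precisely when $d<1-2^{-1/9}\approx0.074$.

The next theorem concerns the probability of reproducing the entire list. Write $H_r=1+1/2+\dots+1/r$.

**Theorem 2.** *Assume (A1), and split the data into $K\ge2$ equal folds.*

*(i) Let $d_i$ be the probability that deleting fold $i$ changes the list fitted on all the data. Let $R_{\rm full}$ be the probability that two independent samples of full size give the same list. Then*

$$\sum_{i=1}^Kd_i\ge1-\sqrt{R_{\rm full}}.$$

*(ii) If (A2) also holds, then*

$$\frac{K-1}2\,d\ge1-\sqrt{R+\frac{8H_{K-1}}K}.$$

*For atomless $\mu$, the censored maximum shows that (i) is sharp for every $K$, and that (ii) is sharp as $K\to\infty$.*

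The variance bound gives $(1-R)/2$ on the right of (ii). The asymptotic gain is therefore a factor $2/(1+\sqrt R)$.

Theorem 1 also has consequences outside rule learning. The Johnson graph $J(N,r)$ joins two $r$-subsets of $\{1,\dots,N\}$ when they share $r-1$ elements. For a family $\mathcal F$ of vertices, let $\phi(\mathcal F)$ be the proportion of edges with exactly one endpoint in $\mathcal F$.

**Corollary 2.** *For $N>r\ge1$, every family of density $m$ satisfies*

$$\phi(\mathcal F)\ge\frac{2\beta_{1/r}(m)}{1+r/N}.$$

*The family of all $r$-subsets of $\{1,\dots,x\}$, when its density is at least $1/2$, minimizes $\phi$ among families of its size up to a factor $(N+r)/(N-r)$. For fixed $r$, the minimum of $\phi$ at density $m$ tends to $2\beta_{1/r}(m)$ as $N\to\infty$, uniformly in $m$.*

**Corollary 3.** *Let $\eta$ be a Poisson process with $\sigma$-finite intensity $\nu$. Obtain $\eta'$ by deleting each point independently with probability $\varepsilon$ and adding an independent Poisson process of intensity $\varepsilon\nu$. If $1/\varepsilon$ is an integer or $\varepsilon\le1/50$, every event $E$ of probability $m\ge1/2$ satisfies*

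$$\mathbb P(\eta\in E,\ \eta'\in E)\le m^{1+\varepsilon}.$$

*Equality holds for the events $\{\eta(A)=0\}$ with $\nu(A)\le\log2$.*

At these noise levels, void events thus play the role that half-spaces play in Gaussian space.

## 5 Conclusion

For i.i.d. data and order-invariant algorithms, the largest cross-validated stability compatible with a given selection probability has a closed form. With at least three equal folds, it is attained only by decisions that one outlier can settle. These results concern population values, and they do not control the sampling error of a single cross-validation.

We have not proved Theorem 1 for overlaps outside (A3). We also leave open whether (1) is the exact optimum for whole lists at finite $K$. Corollary 2 does not settle the exact finite Kleitman–West problem.

## References

- Ahlswede, R. and Cai, N. (1999). A counterexample to Kleitman's conjecture concerning an edge-isoperimetric problem. *Combinatorics, Probability and Computing*, 8.
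- Ahlswede, R. and Katona, G. O. H. (1978). Graphs with maximal number of adjacent pairs of edges. *Acta Mathematica Academiae Scientiarum Hungaricae*, 32.
- Bénard, C., Biau, G., Da Veiga, S., and Scornet, E. (2021). Interpretable random forests via rule extraction. *AISTATS*.
- Bey, C. (2003). An upper bound on the sum of squares of degrees in a hypergraph. *Discrete Mathematics*, 269.
- Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70.
- Broder, A. (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*.
- Das, S., Gan, W., and Sudakov, B. (2016). The minimum number of disjoint pairs in set systems and related problems. *Combinatorica*, 36.
- Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *The Annals of Statistics*, 9.
- Harper, L. H. (1991). On a problem of Kleitman and West. *Discrete Mathematics*, 93.
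- Haury, A.-C., Gestraud, P., and Vert, J.-P. (2011). The influence of feature selection methods on accuracy, stability and interpretability of molecular signatures. *PLoS ONE*, 6.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19.
- Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171.
- Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17.
- Sun, Q. and Melikechi, O. (2026). Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638.

---

# Supplementary Material

## 1 Proof of Theorem 1: Optimality of Outlier Rules

### (i) Preliminaries

The function $\beta_\varepsilon$ increases with $\varepsilon$. On each side of $1/2$, it satisfies $\beta_\varepsilon''\le-\varepsilon(1+\varepsilon)$. Its left and right slopes at $1/2$ are $\sigma_0$ and $-\sigma_0$, where $\sigma_0=(1+\varepsilon)2^{-\varepsilon}-1\ge0$. Hence $\beta_\varepsilon(t)+\varepsilon(1+\varepsilon)t^2/2$ is concave on $[0,1]$.

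The case $b=n$ is an identity, so let $b<n$. For $v\in\Omega$, put

$$f_v=f(v,\cdot),\qquad \ell(v)=\mathbb Ef_v,\qquad w(v)=\ell(v)-m.$$

The quantity $B(f_v)$ refers to samples of size $n-1$ with $b$ private points. Let $C(v)$ be the probability that $F\ne F'$, given that one specified private point of the first sample equals $v$. Under this conditioning, $F$ and $F'$ have means $\ell(v)$ and $m$. Therefore

$$C(v)\ge|w(v)|,\qquad \mathbb EC=2B.\tag{2}$$

Let $W_k$ be the variance of the components of order $k$ in the Hoeffding decomposition of $f$. Then $W_1=n\mathbb Ew^2$ and $\sum_kW_k\le V:=m(1-m)$. By symmetry,

$$\mathbb E[FF']=m^2+\sum_{k\ge1}\rho_kW_k,\qquad \rho_k=\binom{n-b}k\Big/\binom nk.$$

The $\rho_k$ are nonincreasing and $\rho_1=1-\varepsilon$. Thus, for every $t\in[\rho_2,\rho_1]$,

$$B\ge(1-t)V-(\rho_1-t)W_1.\tag{3}$$

**Critical pairs.** Set $\Delta(f,\mu)=B-\beta_\varepsilon(m)$. Call $(f,\mu)$ *critical* if $0<m<1$, if $\Delta\le0$, and if $t=0$ locally minimizes $\Delta(f,(1+th)\mu)$ for every bounded centered $h$.

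If the inequality fails, there is a critical pair with $\Delta<0$. Indeed, $f$ is an $L^2$ limit of its conditional expectations on $n$-fold products of finite partitions of $\Omega$. These are symmetric and take values in $[0,1]$, so there is a counterexample with $\Omega$ finite. Keep $f$ fixed, minimize $\Delta$ over the simplex of laws $\mu$, and discard the points of zero mass.

Once the inequality is proved, every equality case with $0<m<1$ is also critical.

**Lemma 1.** *For a critical pair, there is a supergradient $\sigma$ of $\beta_\varepsilon$ at $m$ such that, for almost every $v$,*

$$D(v):=(n-b)B(f_v)+b\,C(v)=(n+b)B+n\sigma w(v).\tag{4}$$

*Proof.* The two samples involve $n-b$ shared points and $2b$ private points. Along $(1+th)\mu$, the derivatives of $B$ and $m$ at zero are therefore $\mathbb E[hD]$ and $n\mathbb E[hw]$.

If $m\ne1/2$, criticality gives $\mathbb E[hD]=n\sigma\mathbb E[hw]$ with $\sigma=\beta_\varepsilon'(m)$.

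If $m=1/2$, criticality applied to $h$ and $-h$ gives $|\mathbb E[hD]|\le n\sigma_0|\mathbb E[hw]|$. The linear form $h\mapsto\mathbb E[hD]$ is then a multiple of $h\mapsto\mathbb E[hw]$, so the same identity holds with $|\sigma|\le\sigma_0$.

In both cases, $D-n\sigma w$ is almost everywhere constant. Its mean is $(n+b)B$. ∎

### (ii) One private point

Let $b=1$, write $n=r$, and put $\psi_r=\beta_{1/r}$. We prove the inequality and its equality cases by induction on $r$. For $r=1$, we always have $B=\psi_1(m)$.

Let $r\ge2$, and take a critical pair. Replacing $f$ by $1-f$ if needed, assume $m\ge1/2$. Put $a=m^{1/r}$.

Take independent points $Z_1,\dots,Z_r$. Run the algorithm on this sample, on the sample with $Z_1$ replaced by $v$, and on the sample with $Z_2$ replaced by $v$. The last two runs disagree with probability $2B(f_v)$. Each disagrees with the first with probability $C(v)$. The triangle inequality gives $C(v)\ge B(f_v)$. With (2) and the induction hypothesis, we obtain

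$$D\ge(r-1)\psi_{r-1}(\ell)+\max\{\psi_{r-1}(\ell),|w|\}.\tag{5}$$

We also need the inequality

$$r\psi_{r-1}(m)>(r+1)\psi_r(m),\qquad 1/2\le m<1.\tag{6}$$

With $x=m^{1/(r(r-1))}$, the difference between its two sides is

$$m(1-x)x^{r-1}\Big(r-\sum_{j=1}^{r-1}x^{-j}\Big).$$

Since $x^{-j}\le2^{j/(r(r-1))}\le1+j/(r(r-1))$, the sum is at most $r-1/2$. This proves (6).

**Case 1: $m>1/2$.** Here $r\sigma=r-(r+1)a$, and (4) becomes

$$D=T(\ell)+(r+1)\Delta,\qquad T(\ell)=m+\ell\{r-(r+1)a\}.$$

We compare (5) with $T$ on two intervals.

- On $[m,a^{r-1}]$, the function $r\psi_{r-1}(\ell)-T(\ell)$ is concave. It is positive at $m$ by (6). It vanishes at $a^{r-1}$, where both terms equal $ra^{r-1}(1-a)$.
- On $[a^{r-1},1]$, the function $(r-1)\psi_{r-1}(\ell)+\ell-m-T(\ell)$ is concave and vanishes at $a^{r-1}$. Its value at $1$ is $(1-a)\{2\sum_{i=0}^{r-1}a^i-(r+1)\}$. This is positive because $a^i>1/2$ for $1\le i<r$.

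Thus $D\ge T(\ell)$ whenever $\ell\ge m$, and the inequality is strict unless $\ell=a^{r-1}$. The set $\{\ell\ge m\}$ has positive measure, and $\Delta\le0$. Hence $\Delta=0$, and some $v$ satisfies

$$\ell(v)=a^{r-1},\qquad B(f_v)=\psi_{r-1}(\ell(v)),\qquad C(v)=\ell(v)-m.$$

The last identity means that $(1-f_v(z))f(x,z)=0$ for almost every $(x,z)\in\Omega\times\Omega^{r-1}$.

If $r\ge3$, the induction hypothesis gives $f_v=\mathbf 1_{A^{r-1}}$ with $\mu(A)=a$. If $r=2$, set $A=\{f_v=1\}$, so that $\mu(A)\le a$. In both cases, symmetry shows that $f$ vanishes almost everywhere outside $A^r$. As $\mathbb Ef=a^r$, we conclude that $f=\mathbf 1_{A^r}$.

**Case 2: $m=1/2$.** Define

$$c=(r+1)\psi_r(\tfrac12),\qquad c_0=(r-1)\psi_{r-1}(\tfrac12),\qquad g=c-c_0,$$

$$s=1-2c=r\sigma_0,\qquad \kappa=\frac r{2(r-1)}.$$

On $[0,1/2]$, let $\varphi(x)=(r-1)\psi_{r-1}(1/2+x)+x$. We have $\varphi(0)=c_0$, $\varphi(1/2)=1/2$, and $\varphi''\le-2\kappa$. Therefore

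$$\varphi(x)\ge c_0+(s+2g)x+\kappa x(\tfrac12-x).\tag{7}$$

By (4) and (5), almost everywhere,

$$\varphi(|w|)\le c+r\sigma w,\qquad |r\sigma|\le s.\tag{8}$$

Suppose that $|w|<1/2$ almost everywhere. Combining (7) and (8) gives $(\tfrac12-|w|)(\kappa|w|-2g)\le0$, so

$$|w|\le u:=2g/\kappa.$$

Where $\sigma w\le0$, the same inequalities give

$$g\ge(s+2g+\kappa/2-\kappa|w|)\,|w|\ge(s+\kappa/2)\,|w|.$$

There, $|w|\le u':=g/(s+\kappa/2)$. Thus one sign of $w$ is bounded by $u$ and the other by $u'$.

Since $w$ is centered, (2) shows that its positive and negative parts each have mean at most $B$. Hence $\mathbb Ew^2\le(u+u')B$. Taking $t=1-2/r$ in (3) gives $B\ge1/(2r)-\mathbb Ew^2$, and so

$$B\ge\frac1{2r(1+u+u')}.\tag{9}$$

Write $y=r(1-2^{-1/r})<\log2$, so that $\psi_r(1/2)=y/(2r)$. We claim that $u+u'<1/y-1$. For small $r$, direct evaluation gives the following bounds.

| $r$ | $u\le$ | $u'\le$ | $1/y-1\ge$ |
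|---|---|---|---|
| 2 | 0.379 | 0.305 | 0.707 |
| 3 | 0.320 | 0.218 | 0.615 |
| 4 | 0.265 | 0.165 | 0.571 |
| 5 | 0.225 | 0.131 | 0.545 |

For $r\ge6$, inequality (6) gives $g\le c/r$, and we have $c<(r+1)\log2/(2r)$. It follows that

$$u<\frac{2\log2}r<0.232,\qquad g<0.068,\qquad s+\frac\kappa2>0.44.$$

Thus $u+u'<0.39<1/\log2-1$, which proves the claim. Now (9) gives $B>\psi_r(1/2)$, contradicting $\Delta\le0$.

Consequently, $|w|=1/2$ on a set of positive measure. On this set, $B(f_v)=0$ and $C(v)=1/2$. Equation (4) then yields

$$\tfrac12\le c+(r+1)\Delta+\tfrac s2=\tfrac12+(r+1)\Delta.$$

So $\Delta=0$ in this case too, and the inequality is proved for $r$.

It remains to identify equality when $m=1/2$. After complementing $f$ if needed, the set $A_1=\{\ell>0\}$ has measure less than one. The function $f$ vanishes almost everywhere outside $A_1^r$. Conditioning $\mu$ on $A_1$ divides $m$ by $\mu(A_1)^r$, and divides $\mathbb E[FF']$ by $\mu(A_1)^{r+1}$. This preserves the identity $\mathbb E[FF']=m^{1+1/r}$ and raises $m$ above $1/2$. Either the new mean is one or Case 1 applies, so $f$ has the required form.

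### (iii) The case where $b$ divides $n$

Group the observations into $r=n/b$ blocks. Then $f$ is a symmetric function of $r$ i.i.d. points of $\Omega^b$, one of which is private. Step (ii) proves the inequality.

Suppose that equality holds and $r\ge2$. After complementing if needed, $f$ is a product of indicators of the blocks. The blocks are therefore independent under the law $f\,d\mu^n/m$. By symmetry, this holds for every partition into blocks of size $b$.

If two partitions have independent blocks, so does their common refinement. Any two indices are separated by some partition, so all coordinates are independent. Thus $f/m=\prod_i\chi(z_i)$ for a density $\chi$. Since $f$ takes only the values zero and one, $\chi$ is almost everywhere constant on $\{\chi>0\}$. This proves the product form. The converse is the computation of Section 3.

### (iv) The case $b\le n/50$

Fix $b$ and argue by induction on $n$, starting from $n=50b$, which is covered by (iii). Suppose that a critical pair has $\Delta<0$, and assume $m\ge1/2$. Write $\beta=\beta_\varepsilon$. We use the bounds

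$$\beta(m)\le\varepsilon m\log(1/m),\qquad \log(1/m)\le1.387(1-m),\qquad m\log(1/m)\le1-m.\tag{10}$$

**All influences are small.** By induction, $B(f_v)\ge\beta_{b/(n-1)}(\ell)\ge\beta(\ell)$. Equations (2) and (4) then give $\Lambda(w)<0$ almost everywhere, where

$$\Lambda(x)=(1-\varepsilon)\beta(m+x)+\varepsilon|x|-\sigma x-(1+\varepsilon)\beta(m).$$

We have $\Lambda(0)=-2\varepsilon\beta(m)$, and $\Lambda$ is nonnegative at both endpoints of $[-m,1-m]$:

- Since $\sigma\ge1-(1+\varepsilon)m^\varepsilon$, we have $\Lambda(-m)\ge0$.
- If $m=1/2$, the same argument applied to $-\sigma$ gives $\Lambda(1-m)\ge0$.
- If $m>1/2$, then $\Lambda(1-m)=2\varepsilon(1-m)-(1+\varepsilon)(1-m^\varepsilon)$, which is positive by (10).

On each side of zero, $\Lambda(x)+\varepsilon(1-\varepsilon^2)x^2/2$ is concave. If $L\in\{m,1-m\}$ is the length of that side, it follows that

$$\Lambda(x)\ge\varepsilon\Big(1-\frac{|x|}L\Big)\Big(\frac{(1-\varepsilon^2)L|x|}2-2\beta(m)\Big).$$

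By (10), $\beta(m)\le\varepsilon L$. Hence, almost everywhere,

$$|w|\le w_0:=\frac{4\varepsilon}{1-\varepsilon^2}<0.0801.$$

**The first-order variance is large.** Put $\omega=W_1/V$. By (10), $B<1.387\,\varepsilon V$. Taking $t=(1-\varepsilon)^2$ in (3) gives $B\ge\varepsilon V(2-\varepsilon-\omega)$. Therefore $\omega>0.59$.

**These facts are incompatible.** Let $Y$ be the sum of $w$ over the private points of the first sample. Let $G$ be the conditional mean of $F$ given the shared points. Since $Y$ is centered and independent of $G$,

$$\mathbb E[(F-G)Y]=\mathbb EY^2=\varepsilon W_1,\qquad \mathbb EY^4\le3(\varepsilon W_1)^2+w_0^2\,\varepsilon W_1.$$

Moreover, $\mathbb E[G(1-G)]=B$, so

$$\mathbb E|F-G|^{4/3}=\mathbb E\big[G(1-G)\{G^{1/3}+(1-G)^{1/3}\}\big]\le2^{2/3}B.$$

Hölder's inequality gives $(\varepsilon W_1)^3\le4B^3(3\varepsilon W_1+w_0^2)$. Using $V\le1/4$ and $\varepsilon\le1/50$, we obtain

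$$\omega^3\le4(1.387)^3(0.015\,\omega+0.00642)\le0.161\,\omega+0.069.$$

But $\omega>0.59$ implies $\omega^3-0.161\,\omega>0.11$. This contradiction completes the proof. ∎

## 2 Proof of Theorem 2: Entire Lists

We identify laws on lists with vectors and write $\|\cdot\|$ for the Euclidean norm.

Let $p$ and $q$ be probability vectors at total variation distance $\tau$. Then

$$\langle p,q\rangle\ge\|q\|^2-\langle q,(q-p)_+\rangle\ge\|q\|(\|q\|-\tau),$$

and likewise with $p$ and $q$ exchanged. Using whichever vector has the larger norm gives

$$\|q\|-\frac{\langle p,q\rangle}{\|p\|}\le\tau.\tag{11}$$

### (i) Folds against the full fit

Let $Z_1,\dots,Z_K$ be the folds. Let $F$ be the full fit, and let $G_i$ be any independently randomized output that does not use $Z_i$. Denote by $p_i$ and $\bar p_i$ the conditional laws of $F$ and $G_i$ given $Z_1,\dots,Z_i$.

The sequence $(p_i)$ is a martingale, and $\bar p_i$ depends only on $Z_1,\dots,Z_{i-1}$. For $i<K$, the coupling inequality and (11) give

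$$\mathbb P(F\ne G_i)\ge\mathbb E\|p_i\|-\mathbb E\frac{\langle p_{i-1},\bar p_i\rangle}{\|\bar p_i\|}\ge\mathbb E\|p_i\|-\mathbb E\|p_{i-1}\|.$$

For $i=K$, the independence of the internal randomness gives

$$\mathbb P(F\ne G_K)=1-\mathbb E\langle p_{K-1},\bar p_K\rangle\ge1-\mathbb E\|p_{K-1}\|.$$

Summing, we obtain

$$\sum_{i=1}^K\mathbb P(F\ne G_i)\ge1-\|p_0\|=1-\sqrt{R_{\rm full}}.\tag{12}$$

For the censored maximum, at most one deletion changes the output, and only when the maximum exceeds $\theta$. That event has probability $1-\theta^{Kb}$, which tends to $1-\sqrt{R_{\rm full}}$ as the short intervals shrink. Thus (i) is sharp.

### (ii) Folds against each other

Treat the folds as points, and put $r=K-1$. Now $f$ gives the conditional law of the list, $p=\mathbb Ef$, and $B=d/2$. Fix $\lambda>0$, and let

$$Q(p)=\frac\lambda2+\frac{\|p\|^2}{2\lambda}\ge\|p\|.$$

We prove by induction on $r$ that

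$$rB+Q(p)\ge1-\frac{4H_r}{(r+1)\lambda}.\tag{13}$$

For $r=1$, the right side is nonpositive if $\lambda\le2$, and $Q\ge1$ otherwise.

For $r\ge2$, reduce as before to a finite space and a law of full support that minimizes the left side. We may assume $rB<1$. Put $q_v=\mathbb Ef_v$. Differentiating as in Lemma 1 gives, for every $v$,

$$(r+1)B+Q(p)=(r-1)B(f_v)+Q(q_v)+C(v)-\frac{\|q_v-p\|^2}{2\lambda}.\tag{14}$$

Since $\mathbb EC=2B$, we can choose $v$ with $C(v)<2/r$. The total variation distance between $q_v$ and $p$ is at most $C(v)$, so $\|q_v-p\|^2\le8/r^2$.

Next, apply (12) to $r$ points, with $G_i$ obtained by replacing point $i$ by $v$. This gives $C(v)\ge(1-Q(p))/r$. Substituting these bounds and the induction hypothesis into (14) yields

$$\frac{r+1}r\{rB+Q(p)\}\ge1+\frac1r-\frac{4H_{r-1}}{r\lambda}-\frac4{r^2\lambda}.$$

This is (13). Choosing $\lambda^2=R+8H_r/K$, where $R=\|p\|^2$, proves (ii).

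Finally, (1) shows that the censored maximum has, in the limit of short intervals,

$$\frac{K-1}2\,d=\frac{K-1}K\Big(1-R^{K/(2(K-1))}\Big).$$

This tends to $1-\sqrt R$ as $K\to\infty$. ∎

## 3 Proofs of the Corollaries

**Corollary 1.** The first bound follows by summing Theorem 1 over the rules. It is attained by using an outlier rule for each $\mathscr P$.

For the second bound, apply Theorem 1 to the event that the output is a given list $\mathcal L$, of probability $p_{\mathcal L}$. If $p_{\max}\ge1/2$, the most likely list gives $d\ge2\beta_\varepsilon(p_{\max})$. Otherwise, concavity gives

$$d\ge\sum_{\mathcal L}\beta_\varepsilon(p_{\mathcal L})\ge2\beta_\varepsilon(1/2)\sum_{\mathcal L}p_{\mathcal L}=2\beta_\varepsilon(1/2).$$

Choosing between two lists by an outlier rule attains the bound. ∎

**Corollary 2.** Let each observation consist of three independent parts: a uniform element of $\{1,\dots,N\}$, a uniform permutation, and a uniform mark in $[0,1]$. Map $r$ observations to an $r$-set $\Phi$ as follows. Take their distinct elements, then add the first unused elements of the permutation with the smallest mark. The set $\Phi$ is uniform and is almost surely a symmetric function of the observations.

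Replace one observation to obtain $\Phi'$. If the selected permutation is unchanged, both sets contain the same completion of the shared elements to size $r-1$. Their distance in the graph is then at most one.

The selected permutation changes with probability at most $2/(r+1)$, independently of the elements. In that case, the distance is at most one plus the number of repetitions among the shared elements. Hence

$$\mathbb E\,\mathrm{dist}(\Phi,\Phi')\le1+\frac2{r+1}\binom{r-1}2\frac1N\le1+\frac rN.$$

The law of $(\Phi,\Phi')$ is invariant under relabeling. Given their distance, each edge of a uniformly chosen geodesic between them is therefore uniform. Theorem 1 and a union bound give

$$2\beta_{1/r}(m)\le\mathbb P\big(\mathbf 1_{\mathcal F}(\Phi)\ne\mathbf 1_{\mathcal F}(\Phi')\big)\le(1+r/N)\,\phi(\mathcal F).$$

For the $r$-subsets of $\{1,\dots,x\}$, we have $\phi=2m(N-x)/(N-r)$ and $m\le(x/N)^r$. When $m\ge1/2$, it follows that

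$$\phi\le2\beta_{1/r}(m)\,\frac N{N-r}.$$

For fixed $r$, consecutive densities of these families differ by $O(1/N)$. Changing that proportion of the vertices changes $\phi$ by $O(1/N)$. Taking complements covers $m<1/2$ and proves the limit. ∎

**Corollary 3.** For $\varepsilon=b/n$, write $\eta$ as a sum of $n$ independent Poisson processes of intensity $\nu/n$. Resampling $b$ of them produces $\eta'$, and Theorem 1 applies.

The probability $\mathbb P(\eta\in E,\eta'\in E)$ is the second moment of the conditional probability of $E$ given the shared process. By Jensen's inequality, it is nonincreasing in $\varepsilon$. Rational approximation from below therefore covers every $\varepsilon\le1/50$.

For a void event, the probability equals $e^{-(1+\varepsilon)\nu(A)}=m^{1+\varepsilon}$. ∎
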